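\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\val}{val}

\title{Width--Time Trade-offs for Overparameterized Training of a ReLU}
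\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel, Klivans, Manurangsi and Reichman showed that the best-fitting bounded ReLU can be found to within additive squared error $\eps$ in time $2^{O(1/\eps^2)}$. They gave evidence that this is optimal, although improper learning takes only $2^{O(1/\eps)}$ time. We ask how many additional units a training algorithm needs in order to close this gap.

For every $s\ge1$, we give an algorithm that matches the best single ReLU using $2^{O(s)}/\eps^2$ bounded units and $2^{O(s+1/(s\eps^2))}$ time. Thus width $2^{\eps^{-\beta}}$ lowers the exponent of $1/\eps$ from $2$ to $2-\beta$, for every $\beta\in(0,1]$. We then prove that exponential width is necessary. If SAT requires randomized time $2^{N^{1-o(1)}}$, then lowering the exponent by any constant requires width $2^{\eps^{-\Omega(1)}}$. The proof uses a new reduction to sparse linear equations that has a polynomial gap and an almost linear number of variables. Under a sparse parity assumption we obtain the sharper lower bound $2-2\beta$ for $\beta<1/2$, even for units with unbounded weights. Finally, we show that the answer depends on the signs of the labels: if they are non-negative, then $O(1/\sqrt\eps)$ units already suffice for time $2^{O(1/\eps)}$.
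\end{abstract}

\section{Introduction}

Neural networks are usually trained with many more units than seem necessary, and a common explanation is that the additional units make optimization easier~\cite{LSS14}. A single ReLU with bounded weights offers a setting in which this effect can be measured. Goel, Klivans, Manurangsi and Reichman~\cite{GKMR21} train such a ReLU to additive error $\eps$ in time $2^{O(1/\eps^2)}$, and prove a matching lower bound under a hypothesis about Densest $\kappa$-Subgraph. In contrast, an improper learner needs only $2^{O(1/\eps)}$ time~\cite{GKKT17}.

The authors of~\cite{GKMR21} point to overparameterization as a possible way around their hardness results. However, the improper learner outputs a kernel expansion with $2^{O(1/\eps)}$ terms, and the range between one unit and that many appears not to have been studied. We formalize it as follows, writing $\cB^n$ for the Euclidean unit ball and $[t]_+$ for $\max(0,t)$.

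\begin{definition}
For $\bw\in\R^n$, let $\rho_\bw(\bx)=[\ip\bw\bx]_+$. A \emph{$K$-ReLU} is a function $f=\sum_{j=1}^K a_j\rho_{\bw^j}$ with $a_j\in\{-1,1\}$. Its \emph{width} is $K$ and its \emph{total weight} is $\sum_j\|\bw^j\|$. It is \emph{bounded} if every $\bw^j$ lies in $\cB^n$.
\end{definition}

\begin{definition}
For samples $S=\{(\bx_i,y_i)\}_{i\in[m]}\subseteq\cB^n\times[-1,1]$, let $\cL(f;S)=\frac1m\sum_i(f(\bx_i)-y_i)^2$, and let $\opt(S)$ be the smallest loss of a bounded $1$-ReLU. In the \emph{width-$K$ training problem}, we are given $S$ and $\eps\in(0,1)$, and must find a bounded $K$-ReLU $f$ with $\cL(f;S)\le\opt(S)+\eps$.
\end{definition}

The case $K=1$ is the bounded 1-ReLU training problem of~\cite{GKMR21}. The benchmark remains a single unit as $K$ grows, so the problem can only become easier.

\begin{question}
How does the running time of width-$K$ training depend on $K$? In particular, how many units are needed to improve the exponent $2$ in $2^{O(1/\eps^2)}$?
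\end{question}

\subsection{Our results}

We first show that the proper and improper running times are the two ends of a single trade-off.

\begin{theorem}[Training Algorithm]\label{thm:alg}
For every integer $s\ge1$, a randomized algorithm solves width-$K$ training with $K=2^{O(s)}/\eps^2$ in time $2^{O(s+1/(s\eps^2))}\poly(n,m)$. The implied constants are absolute.
\end{theorem}

For fixed $\beta\in(0,1]$ and small $\eps$, width $2^{\eps^{-\beta}}$ therefore suffices for time $2^{O(\eps^{-(2-\beta)})}\poly(n,m)$. At $\beta=1$ we recover the running time of~\cite{GKKT17}, now with a ReLU network as the output. The algorithm in fact competes with all networks of total weight at most one.

The width in Theorem~\ref{thm:alg} is very large, and one might hope that $\poly(1/\eps)$ units would do as well. Our main lower bound rules this out under the randomized form of a worst-case hypothesis of Stearns and Hunt~\cite{SH90}.

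\begin{hypothesis}[Satisfiability Hypothesis]\label{hyp:sh}
For every constant $c>0$, no bounded-error randomized algorithm decides satisfiability of 3CNF formulas of length $N$ in time $O(2^{N^{1-c}})$.
\end{hypothesis}

Recent preprints claim $2^{o(n)}$-time algorithms for 3SAT~\cite{Ope26b,Cla26}. Such algorithms refute the Exponential Time Hypothesis, and with it both hypotheses used in~\cite{GKMR21}. They do not contradict Hypothesis~\ref{hyp:sh}; see~\cite{MIT26}.

\begin{theorem}[Exponential Width is Necessary]\label{thm:worst}
Assume Hypothesis~\ref{hyp:sh}. For every $\eta\in(0,1)$ there is $\beta=\Omega(\eta^2)$ such that no algorithm solves width-$K$ training with $K=2^{\eps^{-\beta}}\poly(n)$ in time $2^{O(\eps^{-(2-\eta)})}\poly(n,m)$. This remains true if the output may be any network of total weight at most $K$, or a single ReLU of arbitrary norm.
\end{theorem}

As in~\cite{GKMR21}, our lower bounds concern algorithms that work for all $\eps$. Theorems~\ref{thm:alg} and~\ref{thm:worst} answer the second part of our question: \emph{the exponent $2$ can be lowered by a constant if and only if the width may be exponential in a positive power of $1/\eps$.}

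\paragraph{A Sharper Lower Bound.}
We get closer to the exponent $2-\beta$, and remove the restriction on the weights, by assuming that sparse noisy parities are hard to detect.

\begin{hypothesis}[Sparse Parity with Noise]\label{hyp:lpn}
Fix constants $a\in(0,1/2)$ and $c>0$, and let $Q=2\lceil n^a\rceil$. Suppose we are given $2^Q$ pairs $(I,b)$, where the sets $I\subseteq[n]$ are independent and uniform of size $Q$. No randomized $O(2^{n^{1-c}})$-time algorithm distinguishes the following cases with advantage $1/3$.
\begin{itemize}
\item (Planted) For a uniform $\bz\in\{\pm1\}^n$, each $b$ is $\prod_{i\in I}z_i$, negated independently with probability $1/4$.
\item (Null) Each $b$ is an independent uniform sign.
\end{itemize}
\end{hypothesis}

For constant $Q$, the known algorithms with running time $2^{\tilde O(\ell)}$ need roughly $\ell(n/\ell)^{Q/2}$ equations, and there are matching Sum-of-Squares lower bounds~\cite{RRS17,KMOW17}; see also~\cite{BBTV24}. Hypothesis~\ref{hyp:lpn} extrapolates this to growing $Q$, where $2^Q$ is far below the threshold for $\ell=n^{1-c}$.

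\begin{theorem}[Lower Bound for Arbitrary Weights]\label{thm:avg}
Assume Hypothesis~\ref{hyp:lpn}, and fix $\beta\in(0,1/2)$ and $\eta\in(0,1)$. Let $K=2^{\eps^{-\beta}}\poly(n)$. No algorithm running in time $2^{O(\eps^{-(2-2\beta-\eta)})}\poly(n,m)$ finds a $K$-ReLU, bounded or not, with loss at most $\opt(S)+\eps$.
\end{theorem}

Under this hypothesis, the best exponent at width $2^{\eps^{-\beta}}$ lies between $2-2\beta$ and $2-\beta$ for $\beta<1/2$. We do not determine it exactly.

\paragraph{Non-negative Labels.}
Our hard instances have labels $\pm1$, whereas those of~\cite{GKMR21} have labels in $[0,1]$. This difference cannot be removed.

\begin{theorem}[Training with Non-negative Labels]\label{thm:pos}
If all labels lie in $[0,1]$, a randomized algorithm finds in time $2^{O(1/\eps)}\poly(n,m)$ a vector $\bv$ with $\|\bv\|\le7/\sqrt\eps$ and $\cL(\rho_\bv;S)\le\opt(S)+\eps$. In particular, it solves width-$\lceil7/\sqrt\eps\rceil$ training.
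\end{theorem}

Goel et al.~\cite[Appendix C]{GKMR21} ask whether their lower bound survives when the output ReLU may have arbitrary norm. By Theorem~\ref{thm:pos}, it does not for non-negative labels. By Theorem~\ref{thm:worst}, it does for signed labels, with exponent $2-o(1)$. Non-negativity helps only against a single unit: if the benchmark is a sum of two bounded ReLUs, exponential width is again necessary (Remark~\ref{rem:two}).

\paragraph{Relation to Learning.}
By Rademacher bounds~\cite{BM02}, $O(K^4/\eps^2)$ samples suffice for uniform convergence over bounded $K$-ReLUs. Hence Theorem~\ref{thm:alg} agnostically learns a ReLU from $2^{O(\eps^{-\beta})}$ samples in time $2^{O(\eps^{-(2-\beta)})}\poly(n)$. Conversely, the time bound in Theorem~\ref{thm:avg} applies to every learner that uses at most $K$ samples, whatever the form of its hypothesis (Remark~\ref{rem:samples}).

\subsection{Related work}

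The closest works are~\cite{GKMR21,GKKT17}, discussed above. For halfspaces with a margin, a similar separation between proper and improper learning appears in~\cite{DKM19}, and a trade-off between time and approximation ratio in~\cite{BS12}. Daniely, Linial and Shalev-Shwartz~\cite{DLS13} show that additional samples can speed up learning. Hirahara~\cite{Hir22} proves NP-hardness of learning programs by somewhat larger programs. These results do not relate the size of the output to the exponent of $1/\eps$.

Building a network greedily is a classical approach~\cite{LBW96,Bac17}, whose expensive step is to find a unit that correlates with the residual. Our contribution is a bound on how often a random unit does so (Lemma~\ref{lem:random}). A comparable trade-off is known for maximizing norms by random sampling~\cite{BGK01}, but our objective is not convex. Limitations of polynomially many random features are proved in~\cite{YS19}.

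Reducing noisy parities to agnostic learning is also a known technique~\cite{KKMS08,Dan16,GKKT17}, and Theorem~\ref{thm:avg} is a quantitative application of it. Theorem~\ref{thm:worst} needs worst-case linear equations with three properties: a polynomial gap, an almost linear number of variables, and few variables per equation. Moshkovitz and Raz~\cite{MR10} obtain the last two with a slowly growing gap. Polynomial gaps come from the power-sum encoding in OpenAI's reduction to the closest vector problem~\cite{Ope26a}, also used by Hair and Sahai~\cite[Section 4]{HS26}. That encoding has long equations and a polynomial blow-up. Our gadget (Lemma~\ref{lem:gadget}) is an adaptation of it, and we include a proof of the form that we need. We combine it with a low-degree test for lists that may cancel, in the spirit of Dinur, Kindler, Raz and Safra~\cite{DKRS03}.

\subsection{Organization of the Paper}

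Section~\ref{sec:overview} explains the ideas behind the proofs, and Section~\ref{sec:open} lists open questions. After fixing notation in Appendix~\ref{sec:prelim}, we prove the lower bounds in Appendix~\ref{sec:lower}. The reduction to linear equations is in Appendix~\ref{sec:lin}, and the algorithms are in Appendix~\ref{sec:alg}.

\section{Proof Overview}\label{sec:overview}

\paragraph{From Linear Equations to ReLUs.}
To defeat $K$ bounded units, we need NO instances in which no unit has correlation even $\eps/K$ with the labels. We turn an equation $z_{i_1}\cdots z_{i_Q}=b$ into a sample by placing random signs in the coordinates $i_1,\dots,i_Q$ and multiplying $b$ by these signs. An assignment that satisfies most equations gives a ReLU with correlation $1/(\poly(Q)\sqrt n)$. On the other hand, a Fourier expansion shows that no ReLU has correlation larger than the bias of the system.

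Now suppose that it is hard to tell whether a $\delta$ or a $g\delta$ fraction of the equations must be violated. Multiplying about $1/\delta$ random equations keeps the bias constant in the first case and reduces it to $e^{-\Omega(g)}$ in the second. This defeats width $2^{o(g)}$, so we want $g$ to be polynomial. To obtain the exponent $2$, we also need $n$ to be almost linear in the length of the formula, and $Q$ to be small.

\paragraph{Linear Equations with a Polynomial Gap.}
We encode an assignment by a low-degree polynomial on $\F^D$ and attach a power-sum gadget to every axis-parallel plane. Since planes are small, we can afford the polynomial blow-up of the gadget. A solution that violates few equations yields a short list of polynomials on most planes. These lists are consistent only modulo two, so two members may cancel at a point where they agree. We show that such collisions rarely occur at the corners of a random box. This lets us follow one member from plane to plane, independently of the path taken. The function that we obtain passes an ordinary low-degree test, and curves through the clauses then give a good assignment.

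\paragraph{Training Algorithms.}
Let $\bw$ be the optimal weight vector. Sampling from $\cN(0,\tau I)$ simulates sampling from $\cN(\bw,\tau I)$ at a cost of $e^{1/\tau}$. The average of the latter units approximates $\rho_\bw$ to within $\sqrt\tau$, which suggests $\tau=\eps^2$ and time $2^{O(1/\eps^2)}$.

We do better by taking a \emph{signed} combination of $O(s)$ Gaussians. Their variances can all be $\Omega(s\eps^2)$ while the error remains $\eps$, provided that we allow coefficients of size $2^{O(s)}$. Consequently, whenever $\rho_\bw$ correlates with the residual, one of $2^{O(s+1/(s\eps^2))}$ random units has correlation $2^{-O(s)}\eps$. We add such units greedily. For non-negative labels, the loss is a concave function plus a quadratic. Noise of variance $\tau$ then costs only $\tau$ on average, and we may take $\tau=\Theta(\eps)$.

\section{Conclusions and Open Questions}\label{sec:open}

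We have shown that overparameterization speeds up the worst-case training of a ReLU, but that, under the Satisfiability Hypothesis, it improves the exponent only at exponential width.

The main question left open is the exact exponent at width $2^{\eps^{-\beta}}$. Our two bounds differ because only a $\Theta(1/\sqrt Q)$ fraction of the parity samples lie at the kink of the optimal ReLU, whereas our analysis of the algorithm allows all samples to lie near it. For $\beta\ge1/2$, we have no lower bound beyond the exponent $1$ at $\beta<1/2$, and in particular none that matches Theorem~\ref{thm:alg}. It would also be interesting to extend Theorem~\ref{thm:worst} to wide networks with unbounded weights, and to find the smallest width for which Theorem~\ref{thm:pos} holds.

\appendix

\section{Preliminaries and Notation}\label{sec:prelim}

We identify a multiset with the uniform distribution on it. We view functions and labels as vectors indexed by the samples, with inner product $\ip fg_S=\frac1m\sum_if_ig_i$ and norm $\|\cdot\|_S$, so that $\cL(f;S)=\|y-f\|_S^2$. The standard basis vectors are $\mathbf e_i$, and $0^0=1$. Algorithms are described with exact real arithmetic.

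\begin{fact}\label{fact:proj}
Let $V_\alpha$ be the span of the eigenvectors of $\E_S[\bx\bx^\top]$ with eigenvalue at least $\alpha^2$. Then $\dim V_\alpha\le1/\alpha^2$. If $\bw$ is the projection of $\bw^*\in\cB^n$ onto $V_\alpha$, then $\|\rho_\bw-\rho_{\bw^*}\|_S\le\alpha$.
\end{fact}

This holds because the matrix has trace at most one and $\E_S\ip{\bw^*-\bw}\bx^2\le\alpha^2$.

\begin{fact}\label{fact:shift}
For every measurable set $A$, $\Pr_{\cN(0,\tau I)}[A]\ge e^{-\|\bw\|^2/\tau}\Pr_{\cN(\bw,\tau I)}[A]^2$.
\end{fact}

This follows from Cauchy--Schwarz, since the likelihood ratio has second moment $e^{\|\bw\|^2/\tau}$.

\section{Running Time Lower Bounds}\label{sec:lower}

\subsection{Reducing Linear Equations to Training}

An equation of arity $Q$ has the form $z_{i_1}\cdots z_{i_Q}=b$, with unknowns $\bz\in\{\pm1\}^n$. Indices may repeat. The \emph{bias} of a distribution over such equations is the homogeneous polynomial $\phi(\bz)=\E[b\,z_{i_1}\cdots z_{i_Q}]$, which we also evaluate on $[-1,1]^n$.

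Let $Q\ge2$ be even. To turn an equation into a sample, draw uniform signs $\sigma_1,\dots,\sigma_Q$ and set
\begin{equation}\label{eq:sample}
\bx=\frac1\nu\sum_{j=1}^Q\sigma_j\mathbf e_{i_j},\qquad y=(-1)^{Q/2-1}\,b\prod_{j=1}^Q\sigma_j .
\end{equation}
We take $\nu=Q$ in general, and may take $\nu=\sqrt Q$ if indices never repeat. In both cases $\bx\in\cB^n$.

\begin{lemma}\label{lem:xor}
Let $n\ge9Q^2$ and $\eps=1/(24\nu\sqrt{Qn})$. The distribution~\eqref{eq:sample} satisfies the following.
\begin{itemize}
\item (Completeness) If $\bz\in\{\pm1\}^n$ and $\phi(\bz)\ge1/2$, then $\rho_{\bz/\sqrt n}$ has expected loss at most $1-4\eps$.
\item (Soundness) If $|\phi|\le\mu$ on $[-1,1]^n$, then $|\E\,y[\ip\bw\bx+w_0]_+|\le\mu\|\bw\|$ for all $\bw\in\R^n$ and $w_0\in\R$. Hence every network of total weight at most $K$ has expected loss at least $1-2\mu K$.
\end{itemize}
\end{lemma}

\begin{proof}
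(Completeness) Let $\bw=\bz/\sqrt n$. The signs $\tau_j=\sigma_jz_{i_j}$ are uniform and independent of the equation, so
\[
\E[y\rho_\bw(\bx)]=\frac{\phi(\bz)}{\nu\sqrt n}\cdot(-1)^{Q/2-1}\,\E\Big[\prod_j\tau_j\cdot\Big[\sum_j\tau_j\Big]_+\Big].
\]
The sum $t=\tau_1+\dots+\tau_{Q-2}$ is even. Averaging over the last two signs gives the factor $([t+2]_+-2[t]_++[t-2]_+)/4$, which is $1/2$ if $t=0$ and zero otherwise. When $t=0$, the first $Q-2$ signs have product $(-1)^{Q/2-1}$. Since $\Pr[t=0]\ge1/\sqrt{2Q}$, we get $\E[y\rho_\bw]\ge1/(6\nu\sqrt{Qn})=4\eps$. Moreover, $\E\rho_\bw^2=Q/(2\nu^2n)\le4\eps$, because $\nu\sqrt n\ge3Q^{3/2}$. The loss is therefore at most $1-8\eps+4\eps$.

(Soundness) Since $Q\ge2$, we have $\E y=0$ and $\E[y\bx]=0$. By homogeneity we may assume $\|\bw\|=1$. For $\theta>0$, averaging over the signs gives
\[
\big|\E\,y\,e^{\mathrm i\theta(\ip\bw\bx+w_0)}\big|=\big|\phi\big(\sin(\theta w_1/\nu),\dots,\sin(\theta w_n/\nu)\big)\big|\le\mu\min(1,\theta)^Q .
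\]
The identity $[t]_+=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos\theta t}{\theta^2}\,d\theta$ now bounds the correlation by $\frac\mu\pi\int_0^\infty\min(1,\theta^{-2})\,d\theta\le\mu$. The last claim follows from $\E(f-y)^2\ge1-2\E[yf]$.
\end{proof}

\subsection{The Worst-Case Lower Bound}

We use the following reduction, which is proved in Appendix~\ref{sec:lin}.

\begin{theorem}\label{thm:lin}
There is an absolute constant $C\ge1$ such that the following holds for every integer $D\ge3$. A randomized $2^{O(N^{C/D})}$-time reduction maps each 3CNF formula of sufficiently large length $N$ to a number $\delta\in[N^{-C/D},1/2]$ and a multiset of linear equations over $\F_2$. There are at most $N^{1+C/D}$ unknowns, and each equation involves at most $N^{C/D}$ of them. Moreover:
\begin{itemize}
\item (Completeness) If the formula is satisfiable, some assignment violates at most a $\delta$ fraction of the equations.
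\item (Soundness) Otherwise, with probability at least $0.99$, every assignment violates at least an $N^{1/D^2}\delta$ fraction.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Let $D=\lceil16C/\eta\rceil$, $\beta=1/(2D^2)$ and $g=N^{1/D^2}$. Apply Theorem~\ref{thm:lin} and write the equations multiplicatively. Substituting $z_0z_i$ for each $z_i$, with $z_0$ a new unknown, makes all arities even and preserves the optimum. Pad with pairs of copies of $z_0$ to reach a common even arity $Q_0\le N^{C/D}+2$. Add unused unknowns if necessary, so that their number $n$ is at least $N$. Finally, with probability $1/2$, replace the random equation by the trivial equation $z_i^{Q_0}=1$ for a uniform $i$. Let $\phi_0$ be the resulting bias.

In the satisfiable case, $\phi_0(\bz)\ge1-\delta$ for some $\bz\in\{\pm1\}^n$. In the soundness case, consider any $\bz\in[-1,1]^n$ and round its coordinates to their signs. The equations violated by the rounded vector have mass at least $g\delta/2$, and contribute at most zero to $\phi_0(\bz)$. The trivial equations contribute at least zero. Thus $-1/2\le\phi_0(\bz)\le1-g\delta/2$. As $g\delta\le1$, this gives $|\phi_0(\bz)|\le1-g\delta/2$.

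Now multiply $R=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$ independent equations, keeping repeated indices. The new arity is $Q=RQ_0\le N^{2C/D}$, and the new bias is $\phi_0^R$. It reaches $1/2$ in the satisfiable case, and is bounded in absolute value by $\mu=e^{-g/8}$ in the soundness case.

Let $S$ list all outcomes of~\eqref{eq:sample} with $\nu=Q$. It has size $m=2^{O(N^{2C/D})}$ and can be written down in comparable time. For large $N$, Lemma~\ref{lem:xor} applies, with
\[
\eps^{-2}=576\,Q^3n\le N^{1+8C/D}\le N^{1+\eta/2}.
\]
In particular $1/\eps\le N$, and so $K\le2^{\sqrt g}\poly(N)$.

If the formula is satisfiable, a training algorithm returns a network of loss at most $1-3\eps$. In the soundness case, every network of total weight at most $K$ has loss at least $1-2\mu K>1-\eps$. An algorithm with the stated running time would therefore decide satisfiability in time
\[
2^{O(N^{(1+\eta/2)(1-\eta/2)})}\poly(m)=2^{O(N^{1-\eta^2/4})},
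\]
contradicting Hypothesis~\ref{hyp:sh}.

It remains to consider a single unit $\pm\rho_\bw$ of arbitrary norm. If its loss is at most one, then $\|\rho_\bw\|_S\le2$. The distribution of $\bx$ is symmetric, and the trivial equations ensure that $\E\,w_{i_j}^2\ge\|\bw\|^2/(2n)$. Hence $\|\rho_\bw\|_S^2=\frac12\E\ip\bw\bx^2\ge\|\bw\|^2/(4Qn)$. It follows that $\|\bw\|\le4\sqrt{Qn}\le\poly(n)$, a case that we have already covered.
\end{proof}

\begin{remark}\label{rem:two}
Replace each $(\bx,y)$ by $\bx'=(\bx,1)/\sqrt2$ and $y'=(y+1)/\sqrt2\in[0,2]$. In the satisfiable case, the bounded 2-ReLU $\rho_{(\bw,0)}+\rho_{\mathbf e_{n+1}}$ with $\bw=\bz/\sqrt n$ has loss at most $(1-4\eps)/2$. In the soundness case, a network $f$ of total weight at most $K$ has loss at least $(1-2\mu K)/2$, by Lemma~\ref{lem:xor} applied to the units of $\sqrt2f(\bx')-1$. So the lower bound for total weight $K$ holds with non-negative labels when the benchmark has two units.
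\end{remark}

\subsection{The Lower Bound for Arbitrary Weights}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Choose $a<1/2$ slightly larger than $\beta/(2-2\beta)$, so that
\[
\beta(1/2+a)<a\qquad\text{and}\qquad(2-2\beta-\eta)(1/2+a)<1.
\]
Convert each of the $m=2^Q$ equations in Hypothesis~\ref{hyp:lpn} into one sample by~\eqref{eq:sample}, with $\nu=\sqrt Q$. Then $\eps=1/(24Q\sqrt n)=\Theta(n^{-1/2-a})$. The first inequality gives $K=2^{o(Q)}$. The second shows that the supposed algorithm runs in time $O(2^{n^{1-c}})$ for some $c>0$.

(Planted) By Lemma~\ref{lem:xor} and Hoeffding's inequality, $\opt(S)\le1-3\eps$ with probability $1-o(1)$. A successful run then returns a network of loss at most $1-2\eps$.

(Null) Condition on the points $\bx_i$. The labels are independent uniform signs. By Sauer's lemma, $K$ units have at most $(m+1)^{nK}$ activation patterns on these points. For each pattern, the vector of predictions lies in a fixed subspace of $\R^m$ of dimension at most $nK$.

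Let $B=\lceil nK\log_2(m+1)\rceil$, and take a $1/2$-net of the unit sphere in each subspace. The nets contain at most $10^B$ vectors in total. For each of them, $\Pr[\ip\bu y>\sqrt{10B}]\le e^{-5B}$. Hence, with probability $1-o(1)$, the projection of $y$ onto every one of these subspaces has Euclidean length at most $2\sqrt{10B}$. All $K$-ReLUs then have loss at least $1-40B/m>1-\eps$.

The loss of the output thus distinguishes the two cases.
\end{proof}

\begin{remark}\label{rem:samples}
Consider a learner that uses at most $K$ samples and outputs any hypothesis that can be evaluated within the time bound. Train it on the first half of $S$, clip its predictions to $[-1,1]$, and test it on the second half. By Hoeffding's inequality, with probability $1-o(1)$ the test loss is at most $1-2\eps$ for a successful run in the planted case, and exceeds $1-\eps$ in the null case. The same time lower bound follows.
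\end{remark}

\section{Linear Equations with a Polynomial Gap}\label{sec:lin}

In this section we prove Theorem~\ref{thm:lin}. We rely on two known results.

\begin{theorem}[\cite{Din07,BS08}]\label{thm:pcp}
There are a constant $c_0>0$ and a polynomial-time map from 3CNF formulas of length $N$ to 3CNF formulas with $N(\log N)^{O(1)}$ clauses, with the following properties. Satisfiable inputs give satisfiable outputs. For unsatisfiable inputs, every assignment violates at least a $c_0$ fraction of the output clauses.
\end{theorem}

Let $\F$ be a field of size $q$ and let $h\le q/2$. Call a polynomial \emph{low-degree} if it has degree less than $h$ in each variable. Distances are relative Hamming distances.

\begin{theorem}[\cite{BS06,Vid15}]\label{thm:ldt}
For every $D\ge3$ there is a constant $C_D$, independent of $q$ and $h$, such that the following holds. If the restriction of $f:\F^D\to\F$ to a random axis-parallel plane has expected distance at most $\xi$ from the low-degree polynomials, then $f$ is within distance $C_D\xi$ of a low-degree polynomial.
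\end{theorem}

This is the robustness of the hyperplane test for tensor codes of relative distance at least $1/2$, applied $D-2$ times.

A \emph{local system} consists of at most $q^5$ variables ranging over $\F$ and at most $q^5$ arbitrary constraints, each on at most three variables. We require that each variable $i$ has a unary constraint $c_i$ that allows all values. The \emph{density} of a binary vector is its fraction of ones.

\begin{lemma}[Main Gadget]\label{lem:gadget}
For $2\le k\le q$ there is a number $\delta\in[q^{-O(1)},1/k]$ with the following property. Given a local system, one can construct in time $q^{O(1)}$ a system of linear equations over $\F_2$. Its unknowns form a main block, an auxiliary block, and \emph{read-outs} $\Lambda(i,v)$, one for each variable $i$ and each $v\in\F$. Moreover:
\begin{itemize}
\item (Completeness) For every satisfying assignment $p$, there is a solution in which both blocks have density at most $\delta$, and $\Lambda(i,v)=1$ exactly when $p(i)=v$.
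\item (Soundness) If both blocks of a solution have density at most $k\delta/2$, then there is a set $\cP$ of satisfying assignments, of odd size at most $k$, such that $\Lambda(i,v)\equiv|\{p\in\cP:p(i)=v\}|\pmod2$ for all $i,v$.
\end{itemize}
\end{lemma}

We construct the gadget in Appendix~\ref{sec:gadget}, after showing how it is used.

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Apply Theorem~\ref{thm:pcp}. By repeating clauses, we may assume that there are $M$ of them, with $N\le M\le N^{1+o(1)}$. Let
\[
h=\lceil(3M)^{1/D}\rceil,\qquad k=\lceil N^{2/D^2}\rceil,
\]
and let $q$ be the power of two in $[hk^3,2hk^3)$. Fix $H\subseteq\F$ of size $h$, and identify the Boolean variables with distinct points of $H^D$. Fix distinct $\theta_1,\theta_2,\theta_3\in\F$, and let $\F^\circ$ be the rest of $\F$.

We use two kinds of \emph{views}. Each has a set of positions located at points of $\F^D$, and a set of allowed functions on these positions.
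\begin{itemize}
\item (Planes) Every axis-parallel plane is a view. Its allowed functions are the low-degree polynomials.
\item (Curves) For each clause, draw $\lceil q^{D+1}/M\rceil$ independent maps $\gamma:\F\to\F^D$. Each is uniform among the maps of degree at most three that send $\theta_1,\theta_2,\theta_3$ to the variables of the clause. Position $\theta\in\F$ is located at $\gamma(\theta)$. The allowed functions are the polynomials of degree at most $3Dh$ whose values at $\theta_1,\theta_2,\theta_3$ are Boolean and satisfy the clause.
\end{itemize}
For $\theta\in\F^\circ$, the point $\gamma(\theta)$ is uniform. There are at least $q^{D+1}$ curves and only $2^{q^D}$ subsets of $\F^D$. So, by Hoeffding's inequality and a union bound, with probability at least $0.99$ the chosen curves satisfy
\begin{equation}\label{eq:sampler}
\Pr_{\gamma,\ \theta\in\F^\circ}[\gamma(\theta)\in B]\le|B|/q^D+c_0/10\qquad\text{for every }B\subseteq\F^D.
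\end{equation}

The allowed functions of a view are described by at most $q^2$ linear conditions over $\F$ on at most $q^2$ positions, and at most one ternary constraint. Introducing variables for partial sums turns this description into a local system. We give each view its own copy of the gadget. The copies share unknowns $\Lambda(t,v)$, for $t\in\F^D$ and $v\in\F$, which serve as the read-outs of every position located at $t$.

To generate an equation, choose a random plane or a random curve, with probability $1/2$ each. Then output one of the following, with probability $1/3$ each:
\begin{enumerate}
\item a uniformly random $\F_2$-linear combination of the equations of its gadget;
\item the equation setting a random unknown of its main block to zero;
\item the equation setting a random unknown of its auxiliary block to zero.
\end{enumerate}
We have $q=N^{O(1/D)}$ and $q^D\le N^{1+6/D+o(1)}$. There are $q^{D+O(1)}$ unknowns, and each equation involves $q^{O(1)}$ of them. The distribution can be written as a multiset in time $2^{q^{O(1)}}$. This gives the claimed parameters.

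\paragraph{(Completeness)}
Extend a satisfying assignment to a low-degree polynomial on $\F^D$. It induces an allowed function on every view. The corresponding gadget solutions agree on the shared unknowns, and violate at most a $\delta$ fraction of the equations.

\paragraph{(Soundness)}
Assume~\eqref{eq:sampler}. Let $\zeta\le c_0/10$ be a sufficiently small positive constant depending on $D$. Suppose that some assignment violates less than an $N^{1/D^2}\delta$ fraction of the equations. For large $N$, this is at most $\zeta k\delta/12$.

Call a view \emph{good} if its gadget equations hold and both of its blocks have density at most $k\delta/2$. Any other view produces a violated equation with probability at least $k\delta/6$. Hence all but a $\zeta$ fraction of the planes, and of the curves, are good. Write $\Lambda(t)=\{v:\Lambda(t,v)=1\}$. By Lemma~\ref{lem:gadget}, each good view has a nonempty \emph{list} of at most $k$ allowed functions. At a position located at $t$, the values taken by an odd number of its members form the set $\Lambda(t)$.

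\emph{Step I: Most boxes have no collisions.}
For $o,t\in\F^D$ and $U\subseteq[D]$, let $t^U$ agree with $t$ on $U$ and with $o$ elsewhere. These points are the corners of the \emph{box} $(o,t)$. For distinct $i,j\notin U$, the corners $t^U,t^{U\cup\{i\}},t^{U\cup\{j\}},t^{U\cup\{i,j\}}$ form a \emph{face}, which lies in a plane with directions $i,j$. A face is \emph{regular} if this plane is good and the members of its list take distinct values at each of the four corners. A box is regular if all its faces are.

Choose $o$ and $t$ uniformly. The plane of a given face is uniform among those with its directions, so it fails to be good with probability at most $D^2\zeta$. Each corner is uniform in that plane, so a collision occurs there with probability at most $\binom k2\cdot2h/q\le1/k$. The box is therefore irregular with probability at most
\[
\xi:=D^22^D(D^2\zeta+4/k).
\]
We take $\zeta$ small and $N$ large enough that $(C_D+1)\xi\le c_0/10$. Fix $o$ such that $(o,t)$ is regular for all but a $\xi$ fraction of the points $t$. Since $o$ is a corner of a regular face, $\Lambda(o)$ is nonempty. Fix $v_0\in\Lambda(o)$.

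\emph{Step II: Following one member of the lists.}
At each corner $u$ of a regular face, evaluation is a bijection from the list to $\Lambda(u)$. Each edge $(u,u')$ of the face thus receives a bijection $\pi_{u,u'}:\Lambda(u)\to\Lambda(u')$, given by $p(u)\mapsto p(u')$. We let $\pi_{u,u}$ be the identity for all $u$.

We claim that $\pi_{u,u'}$ does not depend on the face. Take two regular faces that contain the edge, with $u\ne u'$, and restrict their lists to the line through $u$ and $u'$. Each restriction is injective, and gives a set of at most $k$ univariate polynomials. At every point of the line, each value is taken by an even number of members of the symmetric difference of these two sets. Since $q>\binom{2k}2h$, there is a point at which these members take distinct values. The symmetric difference is therefore empty, which proves the claim.

Define $f(t)$ by applying these bijections to $v_0$ along the path $o,t^{\{1\}},t^{\{1,2\}},\dots,t$. If one of them is undefined, set $f(t)=0$. Suppose that $(o,t)$ is regular. The two routes across any face give the same bijection, so the order in which coordinates are changed does not matter. Every order therefore leads to the value $f(t^U)$ at the corner $t^U$. In particular, $f(t)\in\Lambda(t)$.

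Now let $\Pi$ be a plane with directions $i,j$, and let $u\in\Pi$ be the point with $u_i=o_i$ and $u_j=o_j$. If $t\in\Pi$ and $(o,t)$ is regular, then $u$ and $t$ are opposite corners of a regular face in $\Pi$. Hence $f(t)=p(t)$, where $p$ is the unique member of the list of $\Pi$ with $p(u)=f(u)$. This $p$ does not depend on $t$. So $f$ satisfies the assumption of Theorem~\ref{thm:ldt}, and is within distance $C_D\xi$ of a low-degree polynomial $A$. The set $B=\{t:A(t)\notin\Lambda(t)\}$ has size at most $(c_0/10)q^D$.

\emph{Step III: Decoding an assignment.}
By~\eqref{eq:sampler} and Markov's inequality, at most a $2c_0/5$ fraction of the curves send more than half of $\F^\circ$ into $B$. Consider any other curve $\gamma$ that is good. Some member of its list agrees with $A\circ\gamma$ on at least $(q-3)/(2k)>3Dh$ positions. Both have degree at most $3Dh$, so they are equal, and the values of $A$ satisfy the clause of $\gamma$.

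All clauses have equally many curves. Thus $A$, with any non-Boolean values replaced by zero, violates at most a $2c_0/5+\zeta<c_0$ fraction of the clauses. By Theorem~\ref{thm:pcp}, the original formula is satisfiable.
\end{proof}

\subsection{Construction of the Gadget}\label{sec:gadget}

We follow the power-sum approach of~\cite{Ope26a,HS26}. Let $\K$ be a finite field of characteristic two, and let $\Omega$ be an algebraic closure of $\K(X)$. For each $a\in\K$, fix a valuation $\val_a$ on $\Omega$ that extends the order of vanishing at $a$. Call $\alpha\in\Omega$ \emph{integral} if $\val_a(\alpha)\ge0$ for all $a\in\K$, and in that case write $\alpha(a)$ for its residue. The map $\alpha\mapsto\alpha(a)$ is a ring homomorphism that extends evaluation of polynomials.

\begin{lemma}\label{lem:power}
Let $r,d\ge1$ be integers, let $J=4r^3d$, and let $T\subseteq\K$ have more than $12r^5d^2$ elements. For $t\in T$, let $Y_t\subseteq\K$ have size at most $r$. Suppose that for each $0\le j\le J$ there is $M_j\in\K[X]$ of degree at most $jd$ with $M_j(t)=\sum_{v\in Y_t}v^j$ on $T$. Then there is a set $P$ of $\max_t|Y_t|$ integral elements with $\sum_{\alpha\in P}\alpha^j=M_j$ for all $0\le j\le J$.
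\end{lemma}

\begin{proof}
Let $\ell=\max_t|Y_t|$. If $\ell=0$, all $M_j$ vanish and we take $P=\emptyset$. Otherwise let $\Delta=\det(M_{i+j})_{0\le i,j<\ell}$. At $t\in T$, this matrix equals $WW^\top$, where $W$ has columns $(1,v,\dots,v^{\ell-1})$ for $v\in Y_t$. So $\Delta(t)\ne0$ exactly when $|Y_t|=\ell$, and in particular $\Delta\ne0$.

Take the determinant with rows $(M_i,\dots,M_{i+\ell})$ for $0\le i<\ell$ and last row $(1,Y,\dots,Y^\ell)$, and divide it by $\Delta$. The result is a monic polynomial $G\in\K(X)[Y]$ of degree $\ell$. All coefficients of $\Delta G$, including $\Delta$, have degree at most $r^2d$ in $X$. If $t\in T$ and $\Delta(t)\neq0$, the first $\ell$ rows lie in the span of the $\ell$ vectors $(1,v,\dots,v^\ell)$ with $v\in Y_t$. Hence $G$ specializes at $t$ to $\prod_{v\in Y_t}(Y-v)$. It follows that $G$ has distinct roots $\alpha_1,\dots,\alpha_\ell\in\Omega$. Let $P$ be the set of these roots.

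By Newton's identities, $\sum_i\alpha_i^j$ is an integer polynomial of degree at most $j$ in the coefficients of $G$. So, for $j\le J$, the expression $\Delta^j(\sum_i\alpha_i^j-M_j)$ is a polynomial in $X$ of degree at most $2Jr^2d$. It vanishes at no fewer than $|T|-r^2d>2Jr^2d$ points, and is therefore zero. This proves the power-sum identities, and also gives $\Delta=\prod_{i<i'}(\alpha_i-\alpha_{i'})^2$.

It remains to prove integrality. Suppose that, for some $a$, the smallest valuation of a root is $\val_a(\alpha_1)=-\lambda<0$. Two nonzero terms in $G(\alpha_1)=0$ must have equal valuation, so $\lambda\ge1/r$. Let $G_1(Y)=\prod_{i>1}(Y-\alpha_i)=\sum_{e<\ell}g_eY^e$, and note that $\val_a(g_e)\ge-r\lambda$. For $j=3r^3d\le J-r$, we have
\[
\alpha_1^jG_1(\alpha_1)=\sum_i\alpha_i^jG_1(\alpha_i)=\sum_{e<\ell}g_eM_{j+e},
\]
and the right side has valuation at least $-r\lambda$. On the other hand, $\val_a(\Delta)\le r^2d$, and every difference of roots has valuation at least $-\lambda$. Thus $\val_a(G_1(\alpha_1))\le r^2d/2+r^2\lambda/2$. Combining the two bounds and dividing by $\lambda$ gives $j\le r+r^2/2+r^3d/2\le2r^3d$, a contradiction.
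\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Let $d=q^5$, $r=kdq^3$ and $J=4r^3d$. Choose $\K$ with $25r^5d^2\le|\K|<50r^5d^2$, and put $\delta=1/|\K|$. Identify the alphabet $\F$ with a subset of $\K$. Identify the variables with distinct elements of $\K$, and let $T$ consist of the elements that are not variables. Then $|T|>24r^5d^2$.

A \emph{table} is a vector $z\in\F_2^{T\times\K}$. Given polynomials $I$ and $Z$, where $Z$ has no root in $T$, call $z$ \emph{$(I,Z)$-valid} if, for every $0\le j\le J$, the $j$-th moment
\[
t\mapsto\sum_{v\in\K}z(t,v)\Big(\frac{v-I(t)}{Z(t)}\Big)^j
\]
agrees on $T$ with a polynomial of degree at most $jd$. This is an $\F_2$-linear condition on $z$. The zeroth moment of a valid table is a constant in $\F_2$.

The main block is one table $z$. The auxiliary block has a table $z^{c,b}$ for each constraint $c$ and each assignment $b$ to its variables that satisfies it. There are at most $dq^3$ such tables. Let $I_{c,b}$ be the polynomial of least degree that interpolates $b$, and let $Z_c=\prod_{i\in c}(X-i)$. We impose the following linear equations.
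\begin{itemize}
\item The table $z$ is $(0,1)$-valid and has zeroth moment $1$.
\item Each $z^{c,b}$ is $(I_{c,b},Z_c)$-valid, and $z=\sum_bz^{c,b}$ for each $c$.
\item Each $\Lambda(i,v)$ equals the zeroth moment of $z^{c_i,v}$.
\end{itemize}
These can be written down by linear algebra in time $q^{O(1)}$.

(Completeness) Interpolate the satisfying assignment by a polynomial $p$ of degree less than $d$, and let $z$ be the indicator of its graph over $T$. Set $z^{c,b}=z$ if $b$ agrees with $p$, and $z^{c,b}=0$ otherwise. In the first case, $(p-I_{c,b})/Z_c$ is a polynomial of degree at most $d$. So all equations hold, and every table has density at most $\delta$.

(Soundness) The rows $z(t,\cdot)$ of the main table have at most $k/2$ ones on average, and the rows of each auxiliary table have at most $r/2$. At least half of the rows therefore have at most $k$ and $r$ ones, respectively. Apply Lemma~\ref{lem:power} to these rows of each table, after the substitution $v\mapsto(v-I(t))/Z(t)$. We obtain a set $P$ of size at most $k$ for the main table, and sets $P'_{c,b}$ of size at most $r$ for the others.

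Let $P_{c,b}=\{I_{c,b}+Z_c\alpha:\alpha\in P'_{c,b}\}$. Its elements are integral and have residues $b$ at the variables of $c$. For fixed $c$, these sets are thus disjoint. By the binomial theorem, for $j\le J$ the $j$-th power sum of $P_{c,b}$ is a polynomial of degree at most $j(d+3)<|T|$ that agrees on $T$ with $\sum_vz^{c,b}(t,v)v^j$. The equation $z=\sum_bz^{c,b}$ now gives
\[
\sum_{\alpha\in P}\alpha^j=\sum_b\sum_{\alpha\in P_{c,b}}\alpha^j\qquad(0\le j\le J).
\]
At most $(q^3+1)r\le J$ elements occur here. Since Vandermonde matrices are invertible, $P$ is the disjoint union of the sets $P_{c,b}$ over $b$.

This holds for every $c$, so each $\alpha\in P$ defines a satisfying assignment $i\mapsto\alpha(i)$. The zeroth moments show that $|P|$ is odd and that $\Lambda(i,v)\equiv|P_{c_i,v}|\pmod2$. Removing equal assignments in pairs gives $\cP$.
\end{proof}

\section{Training Algorithms}\label{sec:alg}

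Throughout this section, $\alpha=\eps/6$ and $V=V_\alpha$ is the subspace from Fact~\ref{fact:proj}. All Gaussian vectors are supported on $V$. If $V=\{0\}$, both algorithms output zero, which suffices by Fact~\ref{fact:proj}.

\subsection{The Width--Time Trade-off}

We begin by writing a narrow density as a signed combination of wide Gaussians. The construction is the classical Jackson kernel after a change of variable.

\begin{lemma}\label{lem:kernel}
Let $\varphi_j$ be the density of $\cN(0,1/j)$. For every integer $s\ge1$, there is a probability density $\kappa=\sum_{j=1}^{4s}c_j\varphi_j$ with $\sum_j|c_j|\le81^s$ and $\int|t|\kappa(t)\,dt\le22/s$.
\end{lemma}

\begin{proof}
Write $v=e^{-t^2/2}=\cos\theta$ with $\theta\in[0,\pi/2)$, and let
\[
\kappa_0(t)=v\Big(\frac{\sin s\theta}{s\sin\theta}\Big)^4=\frac{v\,U_{s-1}(v)^4}{s^4},
\]
where $U_{s-1}$ is the Chebyshev polynomial of the second kind.

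We have $\sin^2\theta=1-e^{-t^2}\ge t^2/(1+t^2)$ and $e^{-t^2/2}(1+t^2)^2\le4$. Hence $\kappa_0(t)\le\min(1,4/(st)^4)$, which gives $\int|t|\kappa_0\le4/s^2$. If $|t|\le1/s$, then $\sin\theta\le1/s$ and $s\theta\le\pi/2$, so $\kappa_0(t)\ge e^{-1/2}(2/\pi)^4>1/11$. Thus $Z=\int\kappa_0\ge2/(11s)$, and $\kappa=\kappa_0/Z$ satisfies the moment bound.

By the recurrence $U_{j+1}=2vU_j-U_{j-1}$, the absolute values of the coefficients of $U_{s-1}$ sum to at most $3^{s-1}$. Since $v^j=\sqrt{2\pi/j}\,\varphi_j(t)$, we obtain $\sum_j|c_j|\le\sqrt{2\pi}\,81^{s-1}/(s^4Z)\le81^s$.
\end{proof}

The next lemma says that if any ReLU correlates with a given vector, then a random ReLU has a noticeable chance of correlating weakly with it. Let
\[
\lambda=\frac{\alpha}{4s\cdot81^s},\qquad p=\lambda^4\exp\Big(-\frac{1936}{s\alpha^2}\Big).
\]

\begin{lemma}\label{lem:random}
Suppose that $\|r\|_S\le1$ and $|\ip r{\rho_{\bw^*}}_S|\ge3\alpha$ for some $\bw^*\in\cB^n$. Then a uniformly random unit vector $\bu\in V$ satisfies $|\ip r{\rho_\bu}_S|\ge\lambda$ with probability at least $p$.
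\end{lemma}

\begin{proof}
Let $\Phi(\bv)=\ip r{\rho_\bv}_S$. This function is positively homogeneous, and $|\Phi(\bv)|\le\|\bv\|$. By Fact~\ref{fact:proj}, the projection $\bw$ of $\bw^*$ onto $V$ satisfies $|\Phi(\bw)|\ge2\alpha$.

Let $\sigma=s\alpha/22$ and $\bv_j\sim\cN(\bw,(\sigma^2/j)I)$. Consider a sample point $\bx$ whose projection onto $V$ has length $\ell\le1$. Then
\[
\sum_jc_j\,\E\rho_{\bv_j}(\bx)=\int\kappa(t)\,[\ip\bw\bx+\sigma\ell t]_+\,dt,
\]
which is within $22\sigma/s=\alpha$ of $\rho_\bw(\bx)$. Hence $|\sum_jc_j\E\Phi(\bv_j)|\ge\alpha$, and some $j\le4s$ satisfies $\E|\Phi(\bv_j)|\ge\alpha/81^s=4s\lambda$.

Let $A$ be the cone $\{\bv\in V:|\Phi(\bv)|\ge\lambda\|\bv\|\}$. Since $\E\|\bv_j\|^2\le1+\sigma^2/\alpha^2\le4s^2$, Cauchy--Schwarz gives
\[
4s\lambda\le\lambda\,\E\|\bv_j\|+\E\big[\|\bv_j\|\,\mathbf 1_A(\bv_j)\big]\le2s\lambda+2s\sqrt{\Pr[\bv_j\in A]}.
\]
So $\Pr[\bv_j\in A]\ge\lambda^2$. The variance $\sigma^2/j$ is at least $s\alpha^2/1936$, and Fact~\ref{fact:shift} shows that the centered Gaussian with this variance lies in $A$ with probability at least $p$. Since $A$ is a cone, the same holds for a uniform unit vector.
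\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Start with $f=0$ and repeat the following round.
\begin{enumerate}
\item Let $r=y-f$. Draw $\lceil\ln(20/\lambda^2)/p\rceil$ uniform unit vectors from $V$. If none of them satisfies $|\ip r{\rho_\bu}_S|\ge\lambda$, output $f$.
\item Otherwise take one such $\bu$, and add $\pm\rho_{\lambda\bu}$ to $f$, with the sign of $\ip r{\rho_\bu}_S$.
\item Replace $f$ by $\theta f$, where $\theta\in[0,1]$ minimizes the loss.
\end{enumerate}
The loss starts at most one. Step 2 lowers it by at least $2\lambda^2-\lambda^2$, and step 3 does not raise it. So $\|r\|_S\le1$ always holds, there are at most $2/\lambda^2$ rounds, and the output is a bounded network of width at most $1/\lambda^2=2^{O(s)}/\eps^2$. The running time is $\poly(n,m,1/\lambda)/p$. This has the claimed form, since $s+1/(s\eps^2)\ge2/\eps$ lets us absorb factors polynomial in $1/\eps$.

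At the start of every round, shrinking $f$ cannot lower the loss, and so $\ip rf_S\ge0$. Let $f^*$ be a network of total weight at most one. By convexity of the loss,
\[
\cL(f;S)-\cL(f^*;S)\le2\ip r{f^*-f}_S\le2\ip r{f^*}_S\le2\max_{\bw\in\cB^n}|\ip r{\rho_\bw}_S|.
\]
If the left side exceeds $\eps=6\alpha$, then Lemma~\ref{lem:random} applies, and the algorithm stops in this round with probability at most $\lambda^2/20$. A union bound over the rounds shows that $\cL(f;S)\le\cL(f^*;S)+\eps$ with probability at least $9/10$.
\end{proof}

\subsection{Non-negative Labels}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Since the labels are non-negative, $\opt(S)$ is attained by some $\rho_{\bw^*}$ with coefficient $+1$. Let $\bw$ be the projection of $\bw^*$ onto $V$. The labels and the predictions of both units lie in $[0,1]$, so Fact~\ref{fact:proj} gives $\cL(\rho_\bw;S)\le\min(1,\opt(S)+2\alpha)$.

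For $y\ge0$, the function
\[
t\mapsto([t]_+-y)^2-t^2=y^2-2y[t]_+-[-t]_+^2
\]
is concave. Let $\tau=\eps/3$ and $\bv\sim\cN(\bw,\tau I)$. Applying Jensen's inequality to each sample gives $\E\,\cL(\rho_\bv;S)\le\cL(\rho_\bw;S)+\tau$. By Markov's inequality, with probability at least $\tau/3$ we have
\[
\cL(\rho_\bv;S)\le\cL(\rho_\bw;S)+2\tau\le\opt(S)+\eps .
\]
By Fact~\ref{fact:shift}, this event has probability at least $p'=(\eps/9)^2e^{-3/\eps}$ when $\bv\sim\cN(0,\tau I)$.

Since $\dim V\le1/\alpha^2$, Gaussian concentration shows that such a centered $\bv$ has norm at most $2\sqrt\tau/\alpha\le7/\sqrt\eps$, except with probability $e^{-18/\eps^2}\le p'/2$. The algorithm therefore draws $\lceil5/p'\rceil$ vectors from $\cN(0,\tau I)$, discards those of norm greater than $7/\sqrt\eps$, and returns the one with the smallest loss. It succeeds with probability at least $9/10$. Finally, for $K=\lceil7/\sqrt\eps\rceil$, the unit $\rho_\bv$ is the sum of $K$ copies of the bounded unit $\rho_{\bv/K}$.
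\end{proof}

\end{document}
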